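# Completeness of Browder's fixed point theorem for finite systems of equations in nonexpansive mappings with bounded range

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study arbitrary finite systems of equations formed from linear combinations and nonexpansive mappings with bounded range. A mapping may occur several times, and the numbers of equations and unknowns are unrelated. Resolvents with bounded range are also allowed, provided the equations determine their arguments linearly from the values of the mappings.

We prove that such a system is solvable for all data on an infinite-dimensional Hilbert space if and only if, after identifying some occurrences of the same mapping, it can be solved by successive applications of Browder's theorem in weighted product norms. This is a matrix condition. For rational coefficients it is decidable, and deciding it is NP-hard. When it holds, a multistep Halpern algorithm attains residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations. When it fails, some data have residual bounded away from zero, and no randomized algorithm finds bounded $\varepsilon$-solutions in $\mathbb R^d$ with a number of evaluations polynomial in $d$ and $1/\varepsilon$.

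## 1 Introduction and formulations

### 1.1 Variational inequalities and variational inclusions

Let $H$ be a real Hilbert space and let $P_C$ be the projection onto a nonempty closed convex set $C\subset H$. The variational inequality for a mapping $F$ on $C$ is equivalent to
$$x=P_C(x-\nu Fx),\qquad \nu>0. \tag{1.1}$$
Variational inclusions and generalized mixed equilibrium problems have the same form, with a resolvent in place of $P_C$. Resolvents are firmly nonexpansive, and they have bounded range when the underlying domain is bounded. If $F$ is $\zeta$-inverse-strongly monotone, then $\zeta F$ is firmly nonexpansive too. All these problems are therefore equations between linear combinations of nonexpansive mappings.

### 1.2 General systems of variational inequalities

Ceng, Wang and Yao [2] studied the system
$$x=P_C(y-\nu_1F_1y),\qquad y=P_C(x-\nu_2F_2x), \tag{1.2}$$
where $F_j$ is $\zeta_j$-inverse-strongly monotone. Ceng, Latif, Ansari and Yao [1] combined it with equilibrium problems, inclusions and a fixed point problem, and solved a hierarchical variational inequality over the common solutions. They require $\nu_j<2\zeta_j$, which makes
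$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$$
nonexpansive. For bounded $C$, Browder's theorem [4] then solves (1.2).

Verma's system [3], also recalled in [1], is the case $F_1=F_2$. Here no restriction on $\nu_1,\nu_2$ is needed for existence, since one can put $x=y$ and solve (1.1).

So there are two ways of proving that a composite system is solvable: exhibit a nonexpansive mapping, or identify repeated occurrences of a mapping. We ask whether there are any others.

### 1.3 Earlier work

Sufficient conditions for coupled problems, based on weights or gain matrices, appear in [6–8]. Separation arguments show that diagonal weights are also necessary in certain stability questions [9, 10]. In the negative direction, Lipschitz self-mappings of an infinite-dimensional ball can lack approximate fixed points [11]. Exponential query lower bounds are known for Brouwer fixed points [12] and min-max problems [13]. Identification of variables is familiar from coupled cell networks [14].

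These results leave two difficulties for general systems. First, when a mapping is repeated, any point may serve as the argument of any of its occurrences, so a counterexample cannot assign them separate behaviors in an obvious way. Second, when some unknowns are free, a counterexample must exclude solutions throughout the space, although the mappings have bounded range.

### 1.4 Problem to be considered

Fix symbols $T_1,\dots,T_p$, each declared *plain* or *firm*. *Data* on $H$ are mappings $T_s:H\to H$ with range in the closed unit ball, nonexpansive for plain symbols and firmly nonexpansive for firm ones. Arbitrary bounded ranges reduce to this case by dilation.

*Terms* are formed from unknown vectors and $0$ by real linear combinations and applications of the symbols. A *system* is a finite list of equations between terms. A given vector can be represented as $T_s0$ with a new symbol.

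Number the subterms of the form $T_s(\cdot)$ by $i=1,\dots,m$ and call them *occurrences*. Let occurrence $i$ have symbol $\sigma(i)$, argument $u_i$ and value $x_i$. Eliminating the unknowns gives a linear subspace $L\subset\mathbb R^m\times\mathbb R^m$, and the system becomes
$$(u,\mathbf Tu)\in L\otimes H,\qquad (\mathbf Tu)_i=T_{\sigma(i)}u_i. \tag{1.3}$$
The *residual* of $u\in H^m$ is
$$\operatorname{res}(u)=\operatorname{dist}\big((u,\mathbf Tu),L\otimes H\big).$$
The elimination is linear and the mappings are nonexpansive. Hence approximate solutions of (1.3) correspond to those of the original equations, up to constant factors.

Throughout we assume:

**(F)** If $(u,0)\in L$, then $u_i=0$ for every firm occurrence $i$.

This is no restriction when all symbols are plain. It also holds when every unknown is equated to a value of a mapping, as in (1.1) and (1.2).

**Problem 1.1** Determine which systems are solvable for all data, and which can be solved with polynomially many evaluations of the mappings.

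Put $\kappa_i=0$ for plain and $\kappa_i=1$ for firm occurrences, and let
$$q_i(u,x)=\|u\|^2-\|(1+\kappa_i)x-\kappa_iu\|^2 .$$
A square matrix $A$, indexed by a set of occurrences, is *passive* if there are weights $w_i>0$ such that
$$\sum_iw_i\,q_i\big((Ax)_i,x_i\big)\le0\quad\text{for all real vectors }x. \tag{1.4}$$
For plain symbols this says that $A$ is nonexpansive in a weighted Euclidean norm. We call $A$ *admissible* if, after reordering its indices, it is block triangular with passive diagonal blocks. Its *graph* is $\{(Ax,x)\}$.

A *partition* will mean a partition $\pi$ of the occurrences in which each class has a single symbol. Let $L_\pi$ consist of the pairs in $L$ that are constant on classes, regarded as vectors indexed by the classes. It also satisfies (F).

**Definition 1.1** A system is of *Browder type* if some $L_\pi$ contains the graph of an admissible matrix. It is of *Brouwer type* if some $L_\pi$ contains the graph of a matrix.

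Theorem 3.1 shows that Browder type answers both parts of Problem 1.1. It also shows that Brouwer type characterizes solvability with an a priori bound in finite dimensions. The two difficulties above are overcome by Lemma 2.5 and Lemma 2.3, respectively.

## 2 Preliminaries

Products of Hilbert spaces carry the Hilbert product norm, and real matrices act on them in the usual way. For $a\in\mathbb R^r$, $z\in Z$ and $y\in Z^r$, we write $a\otimes z=(a_kz)_k$ and $a\cdot y=\sum_ka_ky_k$. Recall that $T$ is firmly nonexpansive exactly when $2T-I$ is nonexpansive.

**Lemma 2.1** *Let $S$ be a nonexpansive self-mapping of a Hilbert space.*

*(i) [4, 5] If $u_k-Su_k\to0$ for some bounded sequence, then $S$ has a fixed point.*

*(ii) [18, 19] Suppose $Su^*=u^*$, and put $u^0=0$ and $u^{k+1}=\frac{k+1}{k+2}Su^k$. Then $u^k$ converges strongly to a fixed point, and $\|u^k-Su^k\|\le2\|u^*\|/(k+1)$.*

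The next lemma extends the separation argument of [9, 10] to linear relations.

**Definition 2.1** An *obstruction* for $L$ is a family of vectors $\alpha_i,\gamma_i\in\mathbb R^r$, not all zero, such that $\sum_i\alpha_iu_i=\sum_i\gamma_ix_i$ for all $(u,x)\in L$, and $q_i(\gamma_i,\alpha_i)>0$ whenever $\alpha_i\ne0$.

**Lemma 2.2** *If $L$ satisfies (F) and contains no graph of an admissible matrix, then it has an obstruction.*

*Proof* We use induction on $m$, the case $m=0$ being vacuous. Let $L^\circ$ be the space of scalar families $(\alpha,\gamma)$ with $\sum\alpha_iu_i=\sum\gamma_ix_i$ on $L$. As $(\alpha,\gamma)$ ranges over $L^\circ\otimes\mathbb R^r$ and $r$ over the positive integers, the vectors $(q_i(\gamma_i,\alpha_i))_i$ form a convex cone. If this cone meets the open positive orthant, we have an obstruction.

Otherwise, separation gives a nonzero vector $d\ge0$ such that $\sum d_iq_i(\gamma_i,\alpha_i)\le0$ on $L^\circ$. Let $\mathcal I$ be its support, and put
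$$\hat\alpha_i=(1+\kappa_i)\alpha_i-\kappa_i\gamma_i,\qquad v_i=(1+\kappa_i)x_i-\kappa_iu_i .$$
The inequality reads $\sum d_i\gamma_i^2\le\sum d_i\hat\alpha_i^2$. Hence $\gamma_{\mathcal I}=B\hat\alpha_{\mathcal I}$ on $L^\circ$ for a matrix $B$ that is nonexpansive for the weights $d_i$.

Let $M$ be the adjoint of $B$ for the pairing $\sum_{\mathcal I}a_ib_i/(1+\kappa_i)$. It is nonexpansive for the dual weights $w_i=d_i^{-1}(1+\kappa_i)^{-2}$. Let $L'$ be the space of pairs $(u,x)$ supported on $\mathcal I$ with $u_{\mathcal I}=Mv_{\mathcal I}$. The identity
$$\alpha_iu_i-\gamma_ix_i=\frac{\hat\alpha_iu_i-\gamma_iv_i}{1+\kappa_i}$$
shows that $L'\subset L$. Moreover, $\dim L'=|\mathcal I|$ and $\sum_{\mathcal I}w_iq_i(u_i,x_i)\le0$ on $L'$. If $(u,0)\in L'$, its firm coordinates vanish by (F), and then its plain coordinates vanish by this inequality. So $L'$ is the graph of a passive matrix $A'$.

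Let $L''$ be the projection of $L$ onto the indices outside $\mathcal I$. Subtracting an element of $L'$ shows that every element of $L''$ lifts to an element of $L$ with $x_{\mathcal I}=0$. In particular, $L''$ satisfies (F).

Suppose $L''$ contained the graph of an admissible matrix $A''$. A linear choice of such lifts, together with $L'$, would give in $L$ the graph of a block triangular matrix with diagonal blocks $A''$ and $A'$. This is excluded. By induction $L''$ has an obstruction, and we extend it by zero. ∎

**Definition 2.2** A mapping $f$ is *$\delta$-firm* if $f-\frac12I$ is $(\frac12+\delta)$-Lipschitz.

For $k=1$, the next lemma is a statement of Lin–Sternfeld type [11]. We need it for sums over unrelated points. Cutting off the tail of a sequence is a device used in constructions of Lipschitz retractions, for example [22].

**Lemma 2.3** *For each $\delta>0$ there are $\beta\in(0,1]$ and a $\delta$-firm mapping $f:\ell_2\to\ell_2$ with bounded range such that*
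$$\Big\|\sum_{l=1}^k(z_l-fz_l)\Big\|\ge\beta \tag{2.1}$$
*for all $k\ge1$ and all $z_1,\dots,z_k\in\ell_2$.*

*Proof* Fix $0<\xi\le\min\{1,\delta/8\}$. Choose a smooth function $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on some interval $[\Lambda,\infty)$, and satisfies $|s\phi'(s)|\le\xi$. For $c=(c_t)_{t\ge1}$, put
$$\tau_t=\tau_t(c)=\Big(\sum_{s\ge t}c_s^2\Big)^{1/2},\qquad (\Phi c)_t=\phi(\tau_t)c_t .$$
The indices with $\tau_t<\Lambda$ form a tail, so $\|\Phi c\|\le\Lambda$.

On $\mathbb R^N$ the mapping $\Phi$ is smooth, with
$$(\Phi'(c)v)_t=\phi(\tau_t)v_t+\tau_t\phi'(\tau_t)\,c_t\,\tau_t^{-2}\sum_{s\ge t}c_sv_s ,$$
where the last term is zero if $\tau_t=0$. The weighted Hardy inequality [20], with weights $c_t^2$ taken in reverse order, gives
$$\sum_tc_t^2\Big(\tau_t^{-2}\sum_{s\ge t}c_sv_s\Big)^2\le4\|v\|^2 .$$
Consequently,
$$\|\Phi'(c)-\operatorname{diag}(\phi(\tau_t))\|\le2\xi . \tag{2.2}$$
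Thus $\Phi$ is $2\xi$-firm on every $\mathbb R^N$ and, by truncation, on $\ell_2$.

Let $\psi(s)=\min\{1,(2-s)_+\}$. With the convention $c_0=1$, put
$$\mu(c)_t=\psi(\tau_t)\min\{|c_{t-1}|,1\}.$$
We have $\sum_{t:\,\tau_t<2}\min\{|c_{t-1}|,1\}^2\le5$, and each $\tau_t$ is $1$-Lipschitz. Splitting differences of the product therefore shows that $\mu$ is $(1+2\sqrt5)$-Lipschitz. It is also bounded. Hence $f=\Phi-\xi\mu$ is bounded and $8\xi$-firm.

Given $z_1,\dots,z_k$, let $t^*\ge1$ be the least index with $\tau_{t^*}(z_l)\le1$ for all $l$. For $t\ge t^*$,
$$(z_l-fz_l)_t=\xi\min\{|(z_l)_{t-1}|,1\}\ge0 .$$
If $t^*=1$, the first coordinate equals $\xi$. Otherwise $\tau_{t^*-1}(z_l)>1$ for some $l$, and the displayed coordinates for that $l$ have norm at least $\xi$. Nonnegative coordinates cannot cancel, so (2.1) holds with $\beta=\xi$. ∎

In finite dimensions (2.1) must fail somewhere, but failures can be hard to find. We hide a chain in random directions, as in [16]. We also break ties by binary expansions, in the spirit of [17].

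**Lemma 2.4** *Given $\delta>0$ and $m\ge1$, there is $K\ge1$ with the following property. For every integer $n\ge2$ and every $R\ge1$, there are $D\le(nR)^K$ and a random mapping $f$ from the ball of radius $R$ in $\mathbb R^D$ into $\mathbb R^D$ such that:*

*(i) $f$ is $\delta$-firm and bounded by $K$;*

*(ii) if a randomized algorithm evaluates $f$ at fewer than $2^n$ points, then with probability at least $1-1/(4m)$, inequality (2.1) holds with $\beta=1/(Kn^2)$ for all $1\le k\le m$ and all $z_1,\dots,z_k$ among these points.*

*Proof* Let $N=2^n-1$. Use $\Phi$ on $\mathbb R^N$, with $\xi$ sufficiently small in terms of $\delta$.

*A sparse replacement for $\mu$.* Let $\operatorname{val}(t)\in\{0,\dots,n-1\}$ be the exponent of $2$ in $t$. With $\tau_0=\infty$, define
$$s_t=\min\{1-\tau_t,\tau_{t-1}\},\qquad b_t=2ns_t+\operatorname{val}(t),\qquad \mu(c)_t=\big(1+b_t-\max_{t'}b_{t'}\big)_+ .$$
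Suppose $t<t'$ have the same valuation. Some $t''$ between them has a larger valuation, and $s_{t''}\ge\min\{s_t,s_{t'}\}$. Hence $b_{t''}\ge1+\min\{b_t,b_{t'}\}$, so $\mu(c)_t$ and $\mu(c)_{t'}$ cannot both be positive.

Thus $\mu(c)$ has at most $n$ nonzero coordinates, and the largest equals $1$. Each coordinate is $4n$-Lipschitz, so $\mu$ is $6n^2$-Lipschitz. Put $g_0=\Phi-\xi n^{-2}\mu$.

If $c_N=0$, the first $t$ with $\tau_t\le\frac12$ has $s_t\ge\frac12$, and so $\max b_t\ge n$. Every $t$ in the support of $\mu(c)$ then has $s_t>0$, that is, $\tau_t<1$ and $\tau_{t-1}>0$. This has two consequences.

- (A) If $c$ is supported on $\{1,\dots,l-1\}$ with $l\le N$, then $g_0(c)$ is supported on $\{1,\dots,l\}$.
- (B) If $c^1,\dots,c^k$ all have last coordinate zero, then some coordinate of $\sum_l(c^l-g_0c^l)$ is at least $\xi n^{-2}$.

For (B), take the largest $t$ at which some $\mu(c^l)_t$ equals $1$. Then $\tau_t(c^l)<1$ for every $l$, so the $t$-th coordinate of the sum is $\xi n^{-2}\sum_l\mu(c^l)_t$.

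*The embedding.* Let $\theta=\xi/(6mn^2)$. Choose a smooth function $\vartheta$ that vanishes on $[-\theta,\theta]$ and satisfies $0\le\vartheta'\le1$ and $|\vartheta(s)-s|\le2\theta$. Apply it coordinatewise, and let $g=g_0\circ\vartheta$. By (2.2) and the chain rule, $g$ is $8\xi$-firm. Also $\|g\|\le\Lambda+1$.

Let $E$ have independent uniformly distributed columns $e_1,\dots,e_N\in\{\pm D^{-1/2}\}^D$, and set
$$f(z)=Eg(E^\top z),\qquad k_0=\lceil2R^2/\theta^2\rceil,\qquad \zeta=\frac{\xi\theta}{4(k_0+n)(\Lambda+1)} .$$
Call $E$ *good* if $|\langle e_s,e_t\rangle|\le\zeta$ for $s\ne t$.

Suppose $E$ is good. Any $2(k_0+n)$ or fewer columns have a Gram matrix of norm at most $1+\xi$. For $\|z\|\le R$, fewer than $k_0$ coordinates of $E^\top z$ therefore exceed $\theta$ in modulus. Hence $g(E^\top z)$ has at most $k_0+n$ nonzero coordinates, and $\|f(z)\|\le2(\Lambda+1)$.

Given two points of the ball, restrict $E^\top z$ to the union of the supports of $\vartheta(E^\top z)$ and $g(E^\top z)$ at both points. Call the result $c$; the restriction does not change $g$. Writing $\Delta$ for differences, we get
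$$\|\Delta f\|^2-\langle\Delta f,\Delta z\rangle\le(1+\xi)\|\Delta g\|^2-\langle\Delta g,\Delta c\rangle\le O(\xi)\|\Delta z\|^2 .$$
This proves (i) for small $\xi$.

Furthermore, for $c=\vartheta(E^\top z)$ and every $t$,
$$\langle z-fz,e_t\rangle\ge(c-g_0c)_t-3\theta .$$
By (B), inequality (2.1) holds with $\beta=\xi/(2n^2)$ for any $k\le m$ points that satisfy $|\langle z,e_N\rangle|\le\theta$.

*The queries.* For unconditioned $E$, consider an auxiliary run of the algorithm. In it, the $l$-th query $z_l$ is answered after the coordinates $t\ge l$ of $E^\top z_l$ have been replaced by zero. By (A), this answer involves only $e_1,\dots,e_l$. Thus $z_l$ is independent of $e_l,\dots,e_N$.

Since $\zeta\le\theta/R$, Hoeffding's inequality shows that, except with probability $4N^2e^{-D\zeta^2/2}$, the matrix $E$ is good and $|\langle z_l,e_t\rangle|\le\theta$ for all $l\le t\le N$. In that event the auxiliary and true runs coincide, and every query satisfies $|\langle z_l,e_N\rangle|\le\theta$.

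A choice $D=O(n\zeta^{-2})$ makes the exceptional probability at most $1/(8m)$. Conditioning on $E$ being good proves (ii). ∎

The last lemma is a Lipschitz version of color-coding [15].

**Lemma 2.5** *For each $m$ there is $K$ with the following property. Given a separable Hilbert space $X$ and $0<\rho\le1$, there are a countably generated probability space $\Omega$ and $(K/\rho)$-Lipschitz mappings $\chi_1,\dots,\chi_m:X\to L^2(\Omega)$ such that $\chi_l\ge0$, $\sum_l\chi_l\le1$, and*
$$\mathbb P\{\chi_l(p_l)=1\text{ for }l=1,\dots,k\}\ge1/K \tag{2.3}$$
*whenever $k\le m$ and $p_1,\dots,p_k$ have mutual distances at least $\rho$.*

*If $\dim X=D<\infty$ and (2.3) is required only in the ball of radius $R\ge1$, then $\Omega$ can be uniform on at most $(2DR/\rho)^K$ points.*

*Proof* Take an orthonormal basis $(e_t)$ and independent random signs $\epsilon_{at}$. With $s=m^2$, define
$$Y(p)=\Big(\sum_t\epsilon_{at}\langle p,e_t\rangle\Big)_{a\le s}.$$
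Then $\mathbb E\|Y(p)\|^2=s\|p\|^2$. By the Paley–Zygmund inequality, each coordinate has modulus at least $\|p\|/2$ with probability at least $3/16$. Assign a different coordinate to each pair of points. With probability at least $(3/16)^s$, the vectors $Y(p_l)$ are then $\rho/2$-separated in the maximum norm.

Give the vertices of $(\rho/8)\mathbb Z^s$ independent uniform colors from $\{1,\dots,2^m\}$. Interpolate the indicator of color $l$ multilinearly, and let $\chi_l(p)$ be its value at $Y(p)$. The interpolant is $(8\sqrt s/\rho)$-Lipschitz, which gives the Lipschitz bound.

When the $Y(p_l)$ are separated, they lie in disjoint closed cells. With probability at least $2^{-m^22^s}$, all vertices of the $l$-th cell have color $l$, for every $l$. This proves (2.3).

In the bounded finite-dimensional case, only polynomially many vertices need colors. It suffices to take each row of signs $4$-wise independent and the color bits $m^22^s$-wise independent, with these families mutually independent. For fixed $k$, uniform spaces of polynomial size support $k$-wise independent bits [21]. ∎

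## 3 Algorithm and solvability results

We first give the algorithm for systems of Browder type. Write $\Pi=\operatorname{diag}(\kappa_i)$, restricted to whichever indices are being considered.

**Algorithm 3.1** Let $L_\pi$ contain the graph of an admissible matrix $A$, written in lower block triangular form with passive diagonal blocks $A_{gg}$. Treat each class of $\pi$ as one occurrence, and fix $n\ge1$. For each block $g$ in increasing order, put
$$b=\sum_{g'<g}A_{gg'}x_{(g')},\qquad M=A_{gg}(I+\Pi-\Pi A_{gg})^{-1},$$
$$Su=u-(I+M\Pi)(u-A_{gg}\mathbf Tu-b). \tag{3.1}$$
Starting from $u^0=0$, compute $u^{k+1}=\frac{k+1}{k+2}Su^k$ for $k<n$. Set $u_{(g)}=u^n$ and $x_{(g)}=\mathbf Tu^n$. Finally, give each original occurrence the argument computed for its class.

**Theorem 3.1** *For every system satisfying (F), there is a constant $K$, depending only on the system, such that the following hold.*

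*(a) If the system is of Browder type, it has a solution for all data on every real Hilbert space. Algorithm 3.1 uses at most $m(n+1)$ evaluations and returns $u$ with $\|u\|\le K$ and $\operatorname{res}(u)\le K/n$. If there is only one block, these outputs converge strongly to a solution.*

*(b) If the system is not of Browder type, every infinite-dimensional real Hilbert space $H$ carries data with $\operatorname{res}(u)\ge1/K$ for all $u\in H^m$.*

*(c) If the system is not of Browder type, then for each integer $n\ge K$ there are $d\le n^K$ and random data on $\mathbb R^d$ with the following property. Every randomized algorithm making at most $2^{n/2}$ evaluations has probability at most $1/4$ of returning $u$ with $\|u\|\le n$ and $\operatorname{res}(u)\le n^{-K}$.*

*(d) The system is of Brouwer type if and only if there is $R$ such that all finite-dimensional data admit a solution with $\|u\|\le R$.*

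*Proof* The proof has six steps. All implicit constants depend only on the system.

**Step 1.** We prove (a).

Consider one block, with weights $w$, and put $V=I+\Pi-\Pi A_{gg}$. Passivity says that $\|A_{gg}x\|_w\le\|Vx\|_w$. If $Vx=0$, then $A_{gg}x=0$ and hence $x=0$. So $M$ is well defined and nonexpansive for the weights $w$.

The identity $MV=A_{gg}$ gives $M(I+\Pi)=(I+M\Pi)A_{gg}$. Therefore
$$Su=M\big((I+\Pi)\mathbf Tu-\Pi u\big)+(I+M\Pi)b,$$
and $S$ is nonexpansive in the weighted product norm.

The matrix $I+M\Pi$ is invertible. Indeed, suppose $u=-M\Pi u$, and put $x=-V^{-1}\Pi u$. Then $u=A_{gg}x$ and $-\Pi u=Vx=(I+\Pi)x-\Pi u$. Thus $x=0$ and $u=0$.

For $0<t<1$, let $u_t=tSu_t$. Since $\mathbf T$ is bounded, $(I+tM\Pi)u_t$ is bounded. Hence $u_t$ stays bounded as $t\uparrow1$, and $u_t-Su_t\to0$. By Lemma 2.1(i) and (3.1), the equation $u=A_{gg}\mathbf Tu+b$ has a solution. Solving the blocks successively gives $u=A\mathbf Tu$, and so a solution of the system.

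In the algorithm, $b$ and all fixed points of $S$ have norm $O(1)$. Lemma 2.1(ii) gives $\|u-A\mathbf Tu\|=O(1/n)$ and the remaining assertions of (a).

**Step 2.** Assume from now on that the system is not of Browder type. We defeat each partition separately, allowing different mappings for different classes.

Number the classes of each $\pi$ by $l=1,\dots,|\pi|$. Lemma 2.2 gives an obstruction $(\alpha_l,\gamma_l)$ for $L_\pi$. We may use the same $\mathbb R^r$ for all partitions.

By (F), there is a matrix $W$ with $\Pi u=Wx$ on $L_\pi$. For small $\eta>0$, put $\tilde\gamma=(I-\eta W)^{-\top}\gamma$. Then
$$\sum_l\alpha_lu_l=\sum_l\tilde\gamma_l(x_l-\eta\kappa_lu_l)\quad\text{on }L_\pi. \tag{3.2}$$
For $\alpha_l\ne0$, define
$$
(b_l,\lambda_l)=
\begin{cases}
\big(\tilde\gamma_l/\|\tilde\gamma_l\|^2,\ \ \|\alpha_l\|/\|\tilde\gamma_l\|\big),&\kappa_l=0,\\[2pt]
\big(\alpha_l/\langle\alpha_l,\tilde\gamma_l\rangle,\ \ \|\alpha_l\|^2/\langle\alpha_l,\tilde\gamma_l\rangle\big),&\kappa_l=1.
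\end{cases}
$$
The inequality $q_l(\gamma_l,\alpha_l)>0$ says that $\lambda_l$ has a limit in $(0,1)$ as $\eta\to0$.

Condition (F) also gives $K_0\ge1$ such that, for all data and all firm occurrences $i$,
$$\|u_i\|\le K_0\Big(\max_{i'}\|(\mathbf Tu)_{i'}\|+\operatorname{res}(u)\Big). \tag{3.3}$$
Fix $\eta\le1/(4K_0)$ so small that $0<\lambda_l\le1-2\eta$ in all cases, and put $\delta=\eta/2$.

Call a mapping $h$ *safe for type $\kappa$* if $(1+\kappa)h-\kappa(1-2\eta)I$ is $(1-\eta)$-Lipschitz. Constants are safe. Convex combinations and dilations $a\,h(\cdot/a)$ of safe mappings are safe.

Let $f$ be a bounded $\delta$-firm mapping on a Hilbert space $Z$. If $\alpha\ne0$, define on $Z^r$
$$h_l^\pi(y)=b_l\otimes f(\alpha_l\cdot y)\quad(\alpha_l\ne0),\qquad h_l^\pi=0\quad(\alpha_l=0).$$
These mappings are safe for their types. In the plain case, their Lipschitz constant is at most $\lambda_l(1+\delta)\le1-\eta$.

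In the firm case, $2h_l^\pi-(1-2\eta)I$ acts as $-(1-2\eta)I$ on $\alpha_l^\perp\otimes Z$. On $\alpha_l\otimes Z$ it acts, up to scaling, as
$$2\lambda_l\big(f-\tfrac12I\big)-(1-2\eta-\lambda_l)I .$$
This mapping has Lipschitz constant at most $1-2\eta+2\delta=1-\eta$.

For arbitrary $y_l\in Z^r$, with $z_l=\alpha_l\cdot y_l$, we have
$$\sum_l\big(\alpha_l\cdot y_l-\tilde\gamma_l\cdot h_l^\pi(y_l)\big)=\sum_{l:\,\alpha_l\ne0}(z_l-fz_l). \tag{3.4}$$
If $\alpha=0$, we use instead the constants $h_l^\pi=\tilde\gamma_l\otimes e/\sum_{l'}\|\tilde\gamma_{l'}\|^2$, where $e\in Z$ is a unit vector. The left side of (3.4) then has norm $1$.

In Steps 3–5, $Z=\ell_2$ and $f,\beta$ are given by Lemma 2.3. The left side of (3.4) therefore always has norm at least $\beta$.

**Step 3.** We combine these mappings into a single mapping for each symbol.

With small constants $c_1,c_2>0$ to be chosen, let
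$$\rho_j=(c_2\beta)^{j-1},\qquad a_j=c_1\rho_j .$$
We construct $H=H_1\oplus\dots\oplus H_m$ recursively. Components are denoted by $y^j$, and initial segments by $y^{<j}$ and $y^{\le j}$.

Apply Lemma 2.5 at scale $\rho_j$ to $H_1\oplus\dots\oplus H_{j-1}\oplus\mathbb R$, obtaining mappings $\chi_l^j$. Adjoin an independent uniformly random partition $\pi(\omega)$, and call the resulting probability space $\Omega_j$. Set $H_j=L^2(\Omega_j;Z^r)$.

For each symbol $s$, define $h_s:H\to H$ by
$$(h_sy)^j(\omega)=a_j\sum_l\chi_l^j(y^{<j},s)(\omega)\;h_l^{\pi(\omega)}\big(y^j(\omega)/a_j\big). \tag{3.5}$$
The sum runs over the classes of $\pi(\omega)$ that have symbol $s$. Thus the earlier components of $y$ decide which class it is treated as belonging to. Note that $(h_sy)^j$ depends only on $y^{\le j}$.

Let $P_R$ be the projection onto the ball of radius $R$, and let $\psi$ be as in Lemma 2.3. Put
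$$
T_sy=
\begin{cases}
h_sy,&s\text{ plain},\\
\eta P_2y+\psi(\|y\|)\,h_sy,&s\text{ firm}.
\end{cases}
\tag{3.6}
$$

**Step 4.** We verify that (3.6) defines data.

If the coefficients $\chi_l^j$ in (3.5) are frozen, the resulting mapping is safe. Indeed, at each $(j,\omega)$ it is a convex combination of safe mappings of $y^j(\omega)$, including the zero mapping.

Variation of the coefficients adds at most $O(\sum_ja_j/\rho_j)=O(c_1)$ to the Lipschitz constant. Also $\sup\|h_s\|=O(c_1)$. Choose $c_1$ so that $\sup\|h_s\|\le\eta/4$ and
$$\operatorname{Lip}\big((1+\kappa)h_s-\kappa(1-2\eta)I\big)\le1-\eta/2,$$
where $\kappa$ is the type of $s$. This settles the plain symbols.

For a firm symbol, consider $2T_s-I$ on the ball of radius $2$. Freezing $\psi(\|y\|)$ gives Lipschitz constant at most $1-\eta/2$, and its variation adds at most $\eta/2$. Outside the ball, $T_s$ agrees with the firmly nonexpansive mapping $\eta P_2$. Splitting segments at the sphere shows that $2T_s-I$ is nonexpansive everywhere.

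Finally, every $T_s$ has range in the ball of radius $3\eta<1$.

**Step 5.** We prove (b) by showing that $\operatorname{res}(u)\ge\rho_{m+1}$ for all $u$.

Take $c_2\le\eta$, so that we may assume $\operatorname{res}(u)\le\eta$. By (3.3), all firm arguments lie in the unit ball. Hence
$$T_{\sigma(i)}u_i=\eta\kappa_iu_i+h_{\sigma(i)}u_i\quad\text{for every }i. \tag{3.7}$$

For $j=1,\dots,m+1$, join two occurrences $i,i'$ when they have the same symbol and $\|u_i^{<j}-u_{i'}^{<j}\|<\rho_j$. Let $\pi_j$ be the partition into connected components. Each $\pi_{j+1}$ refines $\pi_j$, so
$$\pi_j=\pi_{j+1}=:\pi\quad\text{for some }j\le m.$$
Choose a representative argument $\bar u_l$ in each class of $\pi$, and let $s_l$ be its symbol. Then:

- the points $(\bar u_l^{<j},s_l)$ have mutual distances at least $\rho_j$;
- $\|u_i^{\le j}-\bar u_l^{\le j}\|\le m\rho_{j+1}$ whenever $i$ is in class $l$.

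Replace every argument by its representative. By (3.5), (3.7) and the second property, the $j$-th component of $(u,\mathbf Tu)$ changes by $O(\rho_{j+1})$.

For pairs that are constant on classes, the distance to $L_\pi\otimes H_j$ is at most a constant times the distance to $L\otimes H_j$, by finite-dimensional linear algebra. Define
$$\Psi=\sum_l\big(\alpha_l\cdot\bar u_l^j-\tilde\gamma_l\cdot(h_{s_l}\bar u_l)^j\big)\in L^2(\Omega_j;Z).$$
Identity (3.2) now gives
$$\|\Psi\|\le K_1\big(\operatorname{res}(u)+\rho_{j+1}\big), \tag{3.8}$$
with $K_1$ independent of $c_2$.

By the first property and Lemma 2.5, there is an event of probability at least a constant $p_0>0$ on which
$$\pi(\omega)=\pi\quad\text{and}\quad\chi_l^j(\bar u_l^{<j},s_l)(\omega)=1\text{ for all }l.$$
On this event, $\Psi(\omega)/a_j$ is exactly the left side of (3.4), with $y_l=\bar u_l^j(\omega)/a_j$. Hence
$$\|\Psi\|\ge\sqrt{p_0}\,c_1\beta\rho_j .$$
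If also $c_2\le\sqrt{p_0}\,c_1/(2K_1)$, then (3.8) yields
$$\operatorname{res}(u)\ge\rho_{j+1}\ge\rho_{m+1}=(c_2\beta)^m. \tag{3.9}$$

Our space is separable, so it embeds in every infinite-dimensional Hilbert space. Composing the data with the orthogonal projection onto it preserves their types and the residual bound. This proves (b).

**Step 6.** We prove (c) and (d).

For (c), repeat the construction on the ball $\|y\|\le n$, and define the plain mappings globally as $h_s\circ P_n$. For each $j$ in turn, first choose $\Omega_j$ by the finite version of Lemma 2.5, with radius $n+p$. The arguments of $f$ in layer $j$ then have norm at most
$$R_j=O\big(n|\Omega_j|^{1/2}/a_j\big).$$
In this layer, use an independent random mapping $f_j$ from Lemma 2.4, with radius $R_j$, on a space $Z_j=\mathbb R^{D_j}$.

Now $\beta$ is a constant multiple of $n^{-2}$. The bounds on $f_j$ do not depend on $n$ or $R_j$, so neither do $c_1$ and $c_2$. By induction on $j$, the numbers $|\Omega_j|$, $R_j$, $D_j$ and $\dim H_j=r|\Omega_j|D_j$ are bounded by powers of $n$. So is $1/\rho_{m+1}$.

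Let an algorithm make at most $2^{n/2}$ evaluations, and append the $m$ evaluations at its output. Each evaluation can be simulated with at most $m|\Omega_j|$ evaluations of $f_j$. For large $n$, fewer than $2^n$ evaluations of each $f_j$ are needed.

Apply Lemma 2.4 to each layer, regarding the other layers as internal randomness. With probability at least $3/4$, inequality (2.1) holds among the queried points in every layer. Step 5 uses (2.1) only at points queried in evaluating the output. Thus, with probability at least $3/4$, the output has norm greater than $n$ or satisfies (3.9). This proves (c).

For (d), suppose first that $L_\pi$ contains the graph of a matrix $A$. Brouwer's theorem solves $u=A\mathbf Tu$ in finite dimensions, with a bound independent of the data.

Conversely, suppose that no $L_\pi$ contains a graph. Then no $L_\pi$ projects onto its space of values, so each has an obstruction with $\alpha=0$. The construction then needs no mapping $f$, and we take $Z=\mathbb R$ and $\beta=1$. For any $R\ge2$, its finite version gives finite-dimensional data with no solution of norm at most $R$. ∎

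For systems of Brouwer type, all the instances in (c) have uniformly bounded solutions. Assuming that the solution set is nonempty, as in [1], therefore does not remove the difficulty for these systems.

We apply the theorem to the resolvent form of Verma's system, to the stationary equations of the extragradient step [23], and to an underdetermined equation.

**Corollary 3.1** *Let $J,B$ be firm symbols and $T,U$ plain symbols. Let $a_1,a_2>0$ and $a\in\mathbb R$. The following systems are solvable for all data on $\ell_2$ exactly in the stated ranges.*

*(i) $x=J(y-a_1By)$, $y=J(x-a_2Bx)$: when $a_1+a_2\le4$ or $a_1=a_2$.*

*(ii) $x=J(x-a_1By)$, $y=J(x-a_2Bx)$: when $a_1=a_2$.*

*(iii) $x-aTx=y-aTy+U0$: when $|a|\le1$.*

*Outside these ranges they remain of Brouwer type, and the conclusions of Theorem 3.1(b) and (c) hold.*

*Proof* If $L_\pi$ contains a graph, it imposes no linear relation on the values of its classes.

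In (i) and (ii), order the values as $(x_1,x_2,x_3,x_4)=(x,y,By,Bx)$. Identifying the occurrences of $J$ forces $a_1x_3=a_2x_4$, and identifying those of $B$ forces $x_1=x_2$. A nontrivial partition can therefore be used only if both identifications are made and $a_1=a_2$. The resulting equation $x=J(x-a_1Bx)$ is passive with weights $(1,a_1)$.

For the trivial partition, both matrices are irreducible. So admissibility means that $\sum w_ix_i(x_i-u_i)\ge0$ on $L$ for some positive weights. In (ii), setting $x_3=x_4=0$ leaves the indefinite form $w_2x_2(x_2-x_1)$.

In (i), the form vanishes at $(1,1,0,0)$. If it is nonnegative, its gradient vanishes there too, which forces $w$ to be proportional to $(1,1,a_1,a_2)$. With $z=x_1-x_2$, the form becomes
$$\Big(1-\frac{a_1+a_2}4\Big)z^2+a_1\Big(x_3+\frac z2\Big)^2+a_2\Big(x_4-\frac z2\Big)^2 .$$

In (iii), identifying the occurrences of $T$ forces $U0=0$. For the trivial partition, any matrix whose graph lies in $L$ has third row zero, and its first two rows differ by $(a,-a,1)$. It therefore has the eigenvalue $a$. For plain symbols, admissible matrices have spectral radius at most $1$. Conversely, $u_1=ax_1+x_3$, $u_2=ax_2$, $u_3=0$ is admissible when $|a|\le1$. ∎

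The theorem makes optimal parameter ranges computable. It also shows that the search over partitions is a real source of difficulty.

**Corollary 3.2** *For systems with rational coefficients satisfying (F), solvability for all data on $\ell_2$ is decidable. Deciding it is NP-hard, even with two plain symbols.*

*Proof* Browder type is a finite disjunction of existential statements about real polynomial inequalities, so it is decidable.

For hardness, given integers $n_0,\dots,n_k$, consider the system
$$Ty_j+Tz_j=T0+T(U0)\quad(1\le j\le k),\qquad \sum_{j=1}^kn_jy_j=n_0\,U0 .$$
If $\sum n_j\epsilon_j=n_0$ with $\epsilon_j\in\{0,1\}$, then $y_j=\epsilon_jU0$ and $z_j=(1-\epsilon_j)U0$ solve it for all data.

Conversely, suppose it is always solvable. Then some $L_\pi$ contains a graph, and so imposes no relation on values. The partition must identify $Ty_j,Tz_j$ with $T0,T(U0)$, in some order. Thus $y_j=\epsilon_jU0$ with $\epsilon_j\in\{0,1\}$, and the last equation forces $\sum n_j\epsilon_j=n_0$. This is a reduction from subset sum. ∎

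**Remark 3.1** Condition (F) cannot be omitted from Theorem 3.1(b). For a firm symbol $J$ and a plain symbol $U$, the equation $2Jz=J0+J(U0)$ is not of Brouwer type. It nevertheless always has approximate solutions, because the closure of the range of a resolvent is convex.

**Remark 3.2** The negative statements let a firm symbol be any resolvent with bounded range. Restricting it to projections or proximity operators can make further systems solvable. Part (c) concerns inverse-polynomial accuracy and outputs of norm at most $n$. For systems that are not of Brouwer type, such as common fixed point problems, we do not classify the complexity under a promise of consistency.

## References

1. Ceng, L.C., Latif, A., Ansari, Q.H., Yao, J.C.: Hybrid extragradient method for hierarchical variational inequalities. Fixed Point Theory Appl. 2014, 222 (2014)
2. Ceng, L.C., Wang, C.Y., Yao, J.C.: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. 67, 375–390 (2008)
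3. Verma, R.U.: On a new system of nonlinear variational inequalities and associated iterative algorithms. Math. Sci. Res. Hot-Line 3(8), 65–68 (1999)
4. Browder, F.E.: Fixed-point theorems for noncompact mappings in Hilbert space. Proc. Natl. Acad. Sci. USA 53, 1272–1276 (1965)
5. Goebel, K., Kirk, W.A.: Topics in Metric Fixed Point Theory. Cambridge University Press (1990)
6. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica 33, 520–534 (1965)
7. Parise, F., Ozdaglar, A.: A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. Games Econ. Behav. 114, 47–82 (2019)
8. Qu, H., Wu, Y., Chaffey, T.: Splitting compositions of monotone operators. arXiv:2610.39480 (2026)
9. Barker, G.P., Berman, A., Plemmons, R.J.: Positive diagonal solutions to the Lyapunov equations. Linear Multilinear Algebra 5, 249–256 (1978)
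10. Megretski, A., Treil, S.: Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Syst. Estim. Control 3, 301–319 (1993)
11. Lin, P.K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. 93, 633–639 (1985)
12. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. 5, 379–416 (1989)
13. Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: Min-max optimization requires exponentially many queries. arXiv:2605.13806 (2026)
14. Golubitsky, M., Stewart, I., Török, A.: Patterns of synchrony in coupled cell networks with multiple arrows. SIAM J. Appl. Dyn. Syst. 4, 78–100 (2005)
15. Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM 42, 844–856 (1995)
16. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)
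17. Cole, R., Vishkin, U.: Deterministic coin tossing with applications to optimal parallel list ranking. Inf. Control 70, 32–53 (1986)
18. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. 58, 486–491 (1992)
19. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405–418 (2021)
20. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn., Chapter IX. Cambridge University Press (1952)
21. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms 7, 567–583 (1986)
22. Annoni, M., Casini, E.: An upper bound for the Lipschitz retraction constant in $\ell_1$. Stud. Math. 180, 73–76 (2007)
23. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12, 747–756 (1976)
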